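# A sharp threshold for the contraction of shrinkage posteriors in misspecified logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction theory for shrinkage priors in logistic regression usually takes the model to be correct. We remove this assumption for centered Gaussian covariates and a model without intercept. The conditional law of the response is arbitrary, provided that its best logistic approximation has bounded signal strength. The results are governed by the constant $\mu_0=2\log 2-2+4\log\cosh(\pi/\sqrt{24})=0.1578\ldots$. If the likelihood is raised to any power below $1/(1+\mu_0)=0.8636\ldots$, a prior mass condition alone gives contraction to the Kullback–Leibler projection at the usual rate, in any dimension $p$. For $p\ge n$ and a well-conditioned covariance, the ordinary posterior does the same if, in addition, the coefficients are a priori independent and leave a small neighborhood of zero with probability at most $p^{-(1+\mu)}$, where $\mu>\mu_0$. Counterexamples with horseshoe and spike-and-slab priors show that neither constant can be improved.

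*Keywords:* Continuous shrinkage; Contraction rate; Learning rate; Logistic regression; Misspecification

## 1. Introduction

Logistic regression with many covariates is commonly fitted with a prior that favors sparse coefficients. Besides spike-and-slab priors (George and McCulloch, 1993), the usual choices include the horseshoe (Carvalho et al., 2010), normal-gamma (Griffin and Brown, 2010) and Dirichlet–Laplace (Bhattacharya et al., 2015) priors. The logistic form itself is seldom believed. What one hopes to learn is the best logistic approximation to the law of the data.

Atchadé (2017), Ray et al. (2020) and Jeong and Ghosal (2021) obtained contraction rates for point mass priors in correctly specified logistic models. Building on Song and Liang (2017), Wei and Ghosal (2020) treated continuous shrinkage priors. Their main requirement is that each coefficient leave a small neighborhood of zero with prior probability at most $p^{-(1+\mu)}$. In their theory any $\mu>0$ will do.

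Less is known when the model is wrong. The posterior can then be inconsistent (Grünwald and Langford, 2007; Grünwald and van Ommen, 2017), and general positive results need extra testing conditions (Kleijn and van der Vaart, 2006). A standard remedy is to raise the likelihood to a power $\alpha<1$. In a correct model, prior mass then suffices for contraction (Zhang, 2006; Bhattacharya et al., 2019). In a wrong model, available guarantees ask that $\alpha$ be small in a way that depends on the unknown distribution (Grünwald and Mehta, 2020; Syring and Martin, 2023). The closest work is de Heide et al. (2020), who verify the required "central condition" for generalized linear models. They assume a correct conditional mean, which for binary data means a correct model, and they leave full misspecification open.

We ask how much shrinkage or tempering protects the posterior against *every* law of the response. For centered Gaussian covariates, no intercept and bounded signal strength, the answer is

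$$\alpha<\frac{1+\mu}{1+\mu_0},\qquad \mu_0=2\log2-2+4\log\cosh\frac{\pi}{\sqrt{24}}=0.15789\ldots.\tag{1}$$

Here $\mu=0$ means that only prior mass is assumed. For $\mu>0$ we also assume $p\ge n$ and a well-conditioned covariance. The response may depend on all the covariates in any manner. The boundary in (1) does not involve the dimension or the bound on the signal, and beyond it even consistency can fail. Thus the exponent that is free in Wei and Ghosal (2020) has an exact critical value. The central condition cannot give this result, because it holds at no universal power.

The proof has two parts. The first is a sharp inequality for the logistic likelihood under Gaussian smoothing, which uses the variation diminishing property of the Gaussian kernel (Karlin, 1968). The second shows that an arbitrary response is nearly independent of each direction outside a subspace of bounded dimension. It uses the energy increment argument of weak regularity lemmas (Frieze and Kannan, 1999). We also sum fractional powers over models, as in Walker (2004). The counterexamples select columns by their correlation with a residual, as in sparse regression codes (Venkataramanan et al., 2014).

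Section 2 states the results and Section 3 applies them to specific priors. Section 4 discusses their limits. The main proofs are in the Appendix.

## 2. Contraction results in logistic regression

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\sim \mathrm N_p(0,\Sigma)$, $\Sigma$ is positive definite and $Y\in\{-1,1\}$. The dimension, $\Sigma$ and the law of $Y$ given $X$ may change with $n$. We write $|\cdot|$ for the Euclidean norm and $\|\beta\|^2=\beta^T\Sigma\beta$. Throughout, $W$ is an independent standard normal variable, and

$$\eta_0=1/(1+\mu_0)=0.863639\ldots.$$

Put $\sigma(x)=1/(1+e^{-x})$, $\ell=-\log\sigma$ and $L(\beta)=\prod_i\sigma(Y_iX_i^T\beta)$. For a prior $\Pi$ and a fixed $\alpha\in(0,1]$, define

$$\Pi_{n,\alpha}(d\beta)\propto L(\beta)^\alpha\,\Pi(d\beta).\tag{2}$$

The ordinary posterior has $\alpha=1$. The Kullback–Leibler projection $\beta_*$ minimizes $R(\beta)=\mathrm E\,\ell(YX^T\beta)$. Our only assumption on the response is that, for a fixed $B$,

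$$\beta_*\text{ exists and }\|\beta_*\|\le B.\tag{3}$$

Let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. We use the prior mass condition

$$\Pi(\|\beta-\beta_*\|\le\epsilon_n)\ge e^{-Kn\epsilon_n^2}\quad\text{for a fixed }K.\tag{4}$$

For a threshold $0\le a_n\le\epsilon_n/p$, let $J(\beta)=\{j:|\beta_j|>a_n\}$. The shrinkage condition with exponent $\mu>0$ is

$$\Pi(J(\beta)=J)\le p^{-(1+\mu)|J|}\quad\text{for all }J\subset\{1,\dots,p\}.\tag{5}$$

For independent coefficients it follows from $\Pi(|\beta_j|>a_n)\le p^{-(1+\mu)}$, the condition of Wei and Ghosal (2020). The desired conclusion is that, for some constant $M$,

$$\Pi_{n,\alpha}(\|\beta-\beta_*\|>M\epsilon_n)\to0\quad\text{in probability}.\tag{6}$$

**Theorem 2.1.** *Assume (3) and (4). If $\alpha<\eta_0$, then (6) holds, with $M$ depending only on $\alpha,B,K$.*

**Theorem 2.2.** *Assume (3)–(5). Let $p\ge n$, and let the eigenvalues of $\Sigma$ lie in a fixed interval $[1/\Lambda,\Lambda]$. If $\alpha<(1+\mu)\eta_0$, then (6) holds. In particular, it holds for the ordinary posterior when $\mu>\mu_0$.*

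For the converse we use the spike-and-slab prior

$$\beta_j\overset{\rm iid}\sim(1-w)\mathrm N(0,p^{-4})+w\mathrm N(0,1),\qquad w=p^{-(1+\mu)}/2,\tag{7}$$

and the horseshoe prior with a half-Cauchy global scale,

$$\beta_j\mid\lambda_j,\tau\sim \mathrm N(0,\lambda_j^2\tau^2),\qquad \tau,\lambda_1,\dots,\lambda_p\overset{\rm iid}\sim \mathrm C^+(0,1).\tag{8}$$

**Theorem 2.3.** *Let $\Sigma=I$ and $\log p=o(n)$. Consider either*

*(a) the prior (8), with $\alpha>\eta_0$ and $\liminf\log p/\log n>1$; or*

*(b) the prior (7), with $\mu>0$, $\alpha>(1+\mu)\eta_0$ and $\log n=o(\log p)$.*

*There is a response $Y$, a fixed function of the first covariate, with the following properties. Conditions (3) and (4) hold with $\epsilon_n^2=(\log p)/n$, and so does (5) in case (b). Yet $\Pi_{n,\alpha}(\|\beta-\beta_*\|\le r)\to0$ in probability for some fixed $r>0$.*

The constant comes from the next proposition. Call a random variable $V$ a *margin* if $|V|$ has the law of $\nu|W|$ for some $\nu\ge0$. Every $V_\beta=YX^T\beta$ is a margin, whatever the law of $Y$. Write $V_*=V_{\beta_*}$ and

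$$G_{\eta,b}(x)=\mathrm E\,\sigma(x+bW)^\eta.$$

**Proposition 2.4.** *(i) If $V$ is a margin and $\mathrm E\,V\ell'(V)=0$, then $\mathrm E\,\ell'(V)^2\le(1+\mu_0)\mathrm E\,\ell''(V)$.*

*(ii) For each $b\ge0$ there is $\rho\in[1,\sqrt{1+b^2}]$ such that every margin $V$ satisfies*

$$\mathrm E\log G_{\eta_0,b}(\rho V)\le-\eta_0\,\mathrm E\,\ell(V).$$

For $V=V_*$, part (i) says that the Brier score of the best logistic fit exceeds the value predicted by that fit by at most 15.8%. Comparisons of this kind appear in tests for neglected heterogeneity (Chesher, 1984) and in the local analysis of de Heide et al. (2020). Part (ii) is the global version. At power $\eta_0$, adding Gaussian noise of any size to the linear predictor cannot beat the best noiseless fit.

The central condition at power $\eta$ is $\mathrm E\exp[-\eta\{\ell(V_\beta)-\ell(V_*)\}]\le1$ for all $\beta$. For $p=1$ it implies $\eta\,\mathrm E X^2\ell'(V_*)^2\le \mathrm E X^2\ell''(V_*)$. Let $X$ be standard normal and let $Y=\operatorname{sign}X$, flipped with probability $e\downarrow0$. The score equation gives $\beta_*\asymp e^{-1/2}$. The left side is then at least $\eta e/4$, while the right side is $O(e^{3/2})$. So no fixed power satisfies the central condition for all responses.

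The proof also gives a frequentist result. Take $\Sigma$ and $p$ as in Theorem 2.2 and $\mu>\mu_0$. Suppose $\beta_*$ has $s_*\ge1$ nonzero entries, with $s_*\log p=o(n)$. By Lemma A.5, any $\hat\beta$ at which $\log L(\beta)-(1+\mu)\|\beta\|_0\log p$ is at least its value at $\beta_*$ satisfies $\|\hat\beta-\beta_*\|^2=O_P(s_*\log p/n)$.

## 3. Examples of shrinkage priors

In this section we assume (3), $p\ge n$ and the eigenvalue bounds of Theorem 2.2. The projection $\beta_*$ has at most $s_*\ge1$ nonzero entries, and $\epsilon_n^2=s_*(\log p)/n\to0$.

Suppose the coefficients are independent with a density $\pi$ such that

$$\int_{|x|>p^{-3/2}}\pi(x)\,dx\le p^{-(1+\mu)},\qquad \inf_{|x|\le A}\pi(x)\ge p^{-O(1)}\ \text{ for each fixed }A.\tag{9}$$

Then (5) holds with $a_n=p^{-3/2}$. For (4), require each nonzero coefficient to be matched within $n^{-1/2}$ and all others to be at most $a_n$ in absolute value. This event has prior probability at least $p^{-O(s_*)}$. On it, $\|\beta-\beta_*\|^2\le\Lambda(s_*/n+p^{-2})\le\epsilon_n^2$ for large $n$.

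### 3.1. Spike-and-slab prior

**Theorem 3.1.** *Under the prior (7) with $\mu>\mu_0$, the ordinary posterior satisfies (6).*

**Proof.** The spike contributes at most $2e^{-p/2}$ to the integral in (9), and the slab at most $w$. The slab also gives the lower bound on the density. Apply Theorem 2.2. ∎

### 3.2. Dirichlet–Laplace and normal-gamma priors

Under these priors, $\beta_j$ is respectively Laplace with scale $\psi_j$ or normal with variance $\psi_j$. The $\psi_j$ are independent gamma variables with shape $\gamma$ and a fixed scale.

**Theorem 3.2.** *Under either prior with $\gamma=p^{-(1+\nu)}$ and $\nu>\mu_0$, the ordinary posterior satisfies (6).*

**Proof.** Given $\psi_j$, the probability that $|\beta_j|>p^{-3/2}$ is at most $\min(1,p^3\psi_j)$. Its mean is $O(\gamma\log p)$. Restricting $\psi_j$ to $[1,2]$ shows that $\pi\gtrsim\gamma$ on bounded sets. Thus (9) holds for any $\mu\in(\mu_0,\nu)$. ∎

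### 3.3. Horseshoe prior

**Theorem 3.3.** *Under the horseshoe prior with $\tau=p^{-3}$, the ordinary posterior satisfies (6). Under the hierarchical prior (8), statement (6) holds for every $\alpha<\eta_0$.*

**Proof.** Given $\tau$, the density is of order $\tau^{-1}\log(1+\tau^2/x^2)$ (Carvalho et al., 2010). Hence (9) holds with $\mu=1/3$, uniformly for $\tau\in[p^{-3},2p^{-3}]$. Theorem 2.2 gives the first claim. This interval has half-Cauchy mass of order $p^{-3}$, so (8) satisfies (4), and Theorem 2.1 gives the second. ∎

The simulations of Wei and Ghosal (2020) use (8) with $\alpha=1$. By Theorem 2.3, that choice can be inconsistent under misspecification. The power $0.86$ restores the rate $\epsilon_n$ for every response covered by this section.

## 4. Conclusion

With Gaussian covariates, a fixed and modest amount of tempering or extra shrinkage protects logistic regression against arbitrary misspecification. The amount is given by (1) and need not be learned from the data.

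The proofs use centered Gaussian covariates and no intercept. Wei and Ghosal (2020) consider bounded fixed designs, so neither setting contains the other. The threshold does not depend on $B$, but the constant $M$ may. Sharpness refers to the worst case over all responses and all $B$. We do not treat equality in (1) or the coverage of credible sets.

## Appendix. Proofs

### A.1. Proof of Proposition 2.4

Call $f$ *admissible* if, for some $x_1\ge0$, it is nonnegative on $(-\infty,x_1]$ and nonpositive on $(x_1,\infty)$, and if

$$\int_0^\infty\min\{f(x),f(-x)\}\,dx\ge0.$$

**Lemma A.1.** *Let $f$ be admissible and $V$ a margin. Then $\mathrm Ef(V)\ge0$. Suppose also that $f$ is bounded, and that $F$ is positive and nondecreasing with $\mathrm E\{1/F(V)\}<\infty$. Then $\mathrm E\{f(\rho V+bW)/F(V)\}\ge0$ for all $\rho,b>0$.*

**Proof.** The function $\min\{f(x),f(-x)\}$ changes sign from $+$ to $-$ at $x_1$, and $|V|$ is zero or has a nonincreasing density. This gives the first claim.

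Let $\bar f(x)=\mathrm Ef(\rho x+bW)$. Since $\rho V+bW$ and $bW$ are margins, $\mathrm E\bar f(V)\ge0$ and $\bar f(0)\ge0$. Moreover, $\bar f(x)$ has the sign of

$$\int f(y)\exp\Big\{\frac{(y-x_1)(\rho x-x_1)}{b^2}-\frac{(y-x_1)^2}{2b^2}\Big\}dy,$$

which is nonincreasing in $x$. So either $\bar f\ge0$, or $\bar f$ changes sign once at some $x_2$. In the latter case $\bar f/F\ge\bar f/F(x_2)$. ∎

In this subsection put $\eta=\eta_0$, $u_0=\pi/\sqrt6$ and $\lambda=\eta\tanh(u_0/2)/u_0=0.380974\ldots$. Write $s=\sigma(x)$ and $t=\tanh(x/2)=2s-1$, and define

$$k=(1+\eta)s-\eta-\lambda x,\qquad h=\ell''-\eta\ell'^2+\lambda x\ell'=(1-s)k.$$

Primes denote derivatives in $x$. With rounded coefficients,

$$k=0.06818+0.16987t-0.76195(\operatorname{artanh}t-t),\qquad k'=0.08494-0.46591t^2.$$

For $t=-y\le0$, the series of $\operatorname{artanh}$ gives

$$k\ge0.068-0.17y+0.253y^3+0.152y^5+0.108y^7+0.084y^9.\tag{10}$$

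The first three terms already sum to at least $0.014$. On $[0,\infty)$ the function $k$ is concave, so $h$ changes sign exactly once.

Next, $h(x)-h(-x)=\eta\tanh(x/2)-\lambda x$, which for $x>0$ is positive exactly on $(0,u_0)$. Therefore

$$\int_0^\infty\min\{h(x),h(-x)\}\,dx=\frac12-\eta\Big(\log2-\frac12\Big)-\frac{\lambda\pi^2}{12}-2\eta\log\cosh\frac{u_0}2+\frac{\lambda u_0^2}2=0.$$

So $h$ is admissible, and Lemma A.1 proves part (i).

For part (ii), let $0\le c\le1/2$ and define $Q$ by

$$(1-s)Q=2h+\tfrac14\lambda x(1-s)+h''+\{2\eta(1-s)+\lambda x\}h'-c\{\tfrac14\lambda xh'+\eta h'^2\}.\tag{11}$$

**Lemma A.2.** *We have $Q\ge0.075$ for $|x|\le\log3$, and $Q\ge0$ for $x\le3$. For $x=3+\xi$ with $\xi\ge0$, we have $Q\ge-D(\xi)$, where*

$$D(\xi)=0.76\xi-0.126\min(\xi,5)^2-0.34+0.4e^{-\xi}\ge0.$$

**Proof.** Put $g=k'-sk$, so that $h'=(1-s)g$. Substituting $\lambda x=(1+\eta)s-\eta-k$ in (11) gives $Q=Q_0-cT$, where

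$$Q_0=sk^2+A_1k+A_0,\qquad T=\tfrac14\lambda xg+\eta(1-s)g^2,$$

$$A_1=\tfrac74+\lambda-2(1+\eta)s(1-s)=1.19915+0.93182t^2,$$

$$A_0=k''+\{(1+\eta)s-\eta\}(\tfrac14-k')=0.01125-0.31210t+0.03177t^2+0.90005t^3.$$

The bounds below allow for the rounding.

*Case 1: $|t|\le1/2$, that is, $|x|\le\log3$.* Here $(\operatorname{artanh}t-t)/t^3\in[1/3,0.395]$ and $\lambda|x|/4\le0.105$.

For $t\ge0$ we have $0.068+0.169t-0.301t^3\le k\le0.154$ and $-0.148\le g\le0.051$. Using $sk^2\ge0.002$ and $t^5\le t^3/4$,

$$Q_0\ge0.0945-0.111t+0.094t^2+0.62t^3>0.08.$$

For $t=-y\le0$ we have $0.014\le k\le0.0682$ and $-0.066\le g\le0.085$. By (10),

$$Q_0\ge0.0925+0.108y+0.044y^2-0.598y^3>0.08.$$

In both subcases the bounds on $g$ give $T\le0.01$. Hence $Q\ge0.075$. We also record that $0\le h\le0.08$ in this range.

*Case 2: $t=-y\le-1/2$.* Put $\kappa=-k'$ and $\phi=\eta-(1+\eta)s$. Both are positive, $\lambda|x|=\phi+k$ and $g=-(\kappa+sk)$. Elementary maximization gives

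$$\kappa\le\min(\lambda,0.421y^3),\quad \phi\le\eta y,\quad s\phi\le\frac{\eta^2}{4(1+\eta)},\quad s(1-s)\kappa\le\frac{\lambda^2}{4(1+\eta)}.$$

Expanding $T$ in powers of $k$ therefore yields

$$T/2\le sk^2+0.08k+0.046y^4+0.077y^6.$$

Use (10), $2y^4\le y^3+y^5$ and $2y^6\le y^5+y^7$ to get

$$Q\ge(0.121y+0.343y^5)+(0.087+0.223y^7)+(0.094y^2+0.194y^9)-0.8y^3.$$

By the weighted arithmetic–geometric mean inequality, the three brackets are at least $0.40y^3$, $0.25y^3$ and $0.15y^3$. So $Q\ge0$.

*Case 3: $\log3\le x\le3$.* Here $-0.297\le k'<0$ and $k\le0.12$. Also $k(2)=0.0159$ and $k(3)=-0.2313$ to four decimals. If $k<0$, concavity gives $|k|\le(x-2)|k'|\le|k'|$. Thus $-0.42\le g\le0$ throughout. Since $\eta(1-s)|g|<0.1<\lambda x/4$, we have $T\le0$.

The polynomial $A_0$ is convex and increasing for $t\ge1/2$. For $t\le0.6$ we have $k\ge0.099$ and $A_0\ge-0.025$, so $Q_0>0$. For $t\ge0.6$ we have $A_0>0$, which settles the case $k\ge0$.

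Suppose $k<0$, so that $x>2$, and put $\theta=\tanh(3/2)-t$. Concavity of $k$ in $t$ gives $k\ge-0.2314+1.72\theta$. Convexity of $A_0$ gives $A_0\ge0.422-1.96\theta\ge0.158-1.14k$. As $s\ge0.88$ and $A_1\le1.963$,

$$Q_0\ge0.88k^2+0.823k+0.158>0\qquad(-0.2314\le k<0).$$

*Case 4: $x=3+\xi$.* With $u=1-s\le0.0475$ and $z=1-\lambda x\le-0.1429$, expansion gives

$$Q_0=z^2+2.13097z+0.63097-u\{z^2+7.45456(1-u)z+8.87455\}+u^2(21.347-17.620u).$$

The last term is positive. The expression in braces is at most $7.89$ when $|z|\le6$. When $|z|>6$, its product with $u$ is below $0.001$. Since $u\le e^{-x}$,

$$Q_0\ge0.345-0.703\xi+0.145\xi^2-0.393e^{-\xi}.$$

Moreover $-0.17\le g\le\lambda\xi$, whence

$$cT\le\tfrac18\lambda^2\xi(3+\xi)+0.002\le0.055\xi+0.019\xi^2+0.002.$$

Thus $Q\ge-D(\xi)$. Finally, $D\ge0$ follows from $e^{-\xi}\ge1-\xi$ for $\xi\le1$, and from $0.76\xi-0.126\min(\xi,5)^2>0.6$ for $\xi\ge1$. ∎

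Define

$$f(x)=0.072\,s^\eta(1-s)\,1\{|x|\le\log3\}-e^{-x}D(x-3)\,1\{x>3\}.$$

For $x>0$, the factor $s^\eta(1-s)$ is smaller at $x$ than at $-x$. Hence $f$ is admissible, because

$$0.072\,\frac{(3/4)^\eta-(1/2)^\eta}{\eta}>0.019>e^{-3}\{0.62-0.126(2-12e^{-5})\}=\int_3^\infty e^{-x}D(x-3)\,dx.$$

We now build a comparison function for a rescaled heat flow. For $\tau\ge0$ put

$$c(\tau)=\tfrac12(1-e^{-2\tau}),\qquad \lambda_\tau=\lambda\{1-c(\tau)/4\},\qquad \mathcal L_\tau=\partial_x^2+\lambda_\tau x\partial_x.$$

Let $\dot\rho=\lambda_\tau\rho$ and $\dot v=2\rho^2$, with $\rho(0)=1$ and $v(0)=0$. Then $v$ takes all values in $[0,\infty)$, and $1\le\rho^2\le1+v$. The function $H_\tau(x)=G_{\eta,\sqrt{v(\tau)}}(\rho(\tau)x)$ solves $\partial_\tau H=\mathcal L_\tau H$.

Let $F_\tau=\exp\{-\eta(\ell+c(\tau)h)\}$, so that $F_0=H_0$. Using $\dot c=1-2c$, the definition of $h$ and (11), we find

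$$(\partial_\tau-\mathcal L_\tau)F_\tau=\eta cF_\tau(1-s)Q.$$

For $|x|\le\log3$ we have $0.96s^\eta\le F_\tau<1$. Lemma A.2 thus gives $1\{F_\tau<1\}F_\tau(1-s)Q\ge f$ everywhere.

Put $\bar F_\tau=\min(F_\tau,1)$. For smooth concave $\Theta$ we have $(\partial_\tau-\mathcal L_\tau)\Theta(F_\tau)\ge\Theta'(F_\tau)(\partial_\tau-\mathcal L_\tau)F_\tau$. Apply Duhamel's formula and let $\Theta$ approach $\min(\cdot,1)$, with $\Theta'\to1_{(-\infty,1)}$ boundedly. This yields

$$\bar F_\tau(x)-H_\tau(x)\ge\eta\int_0^\tau c(\theta)\,\mathrm Ef\Big(\frac{\rho(\tau)x+\sqrt{v(\tau)-v(\theta)}\,W}{\rho(\theta)}\Big)d\theta.\tag{12}$$

The function $\bar F_\tau$ is nondecreasing. Indeed, $(\ell+ch)'=(1-s)(cg-1)$. If this is positive, then $g>2$, which forces $k<0$ and $k'<0$, and so $csk<-1$. Since $\ell\le(1-s)/s$, we get $\ell+ch<0$, that is, $F_\tau>1$.

Also, $1/\bar F_\tau$ grows at most exponentially. By (12) and Lemma A.1, $\mathrm E[\{\bar F_\tau(V)-H_\tau(V)\}/\bar F_\tau(V)]\ge0$. Using $\log y\le y-1$ and the admissibility of $h$,

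$$\mathrm E\log H_\tau(V)\le \mathrm E\log\bar F_\tau(V)\le-\eta\mathrm E\ell(V)-\eta c\,\mathrm Eh(V)\le-\eta\mathrm E\ell(V).$$

This is part (ii). ∎

### A.2. Bounds on the likelihood ratio

Fix $0<\eta<\eta_0$. Write $\Delta=\beta-\beta_*$, $d(\beta)=\min(\|\Delta\|,1)$, $L_*=L(\beta_*)$ and $R_*=R(\beta_*)\le\log2$. In the next two lemmas, constants depend only on $B$, $\eta$ and the stated radius. By a linear change of variables we may take $\Sigma=I$ in their proofs.

Since $\ell''$ is even, the Hessian of $R$ is $\mathrm E\,\ell''(X^T\beta)XX^T$, whatever the law of $Y$. Hence

$$R(\beta)-R_*\gtrsim d(\beta)^2.\tag{13}$$

The score equation reads $\mathrm EYX=\mathrm EX\tanh(X^T\beta_*/2)$. So $|\mathrm EYX|\le \mathrm EW\tanh(BW/2)<\mathrm E|W|$, and the negative part of $V_a$ has mean at least a constant times $|a|$. By the Cauchy–Schwarz inequality, there is $c_B>0$ with

$$\mathrm P(V_a\le-c_B|a|)\ge c_B\quad\text{for all }a\in\mathbb R^p.\tag{14}$$

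**Lemma A.3.** *There are $r\in(0,1/3]$, $c>0$ and random variables $\zeta_n\ge0$ with bounded means such that*

$$\mathrm E\big[e^{-\zeta_n}\{L(\beta)/L_*\}^\eta\big]\le e^{-cn\|\Delta\|^2}\quad\text{whenever }\|\Delta\|\le3r.$$

**Proof.** The score $S=\ell'(V_*)YX$ has mean zero. Let $m=\mathrm E\ell''(V_*)$ and $j=\mathrm E\ell'(V_*)^2$. Then $m$ is bounded below, and $\eta_0j\le m$ by Proposition 2.4(i). Put $\kappa=(1-\eta/\eta_0)m/2$.

For symmetric $A$,

$$\operatorname{tr}\{A(\mathrm ESS^T-jI)\}=\mathrm E\{\ell'(V_*)^2(X^TAX-\operatorname{tr}A)\}\le\sqrt2\,\|A\|_{F}.$$

So at most $2/\kappa^2$ eigenvalues of $\mathrm ESS^T-jI$ exceed $\kappa$. Let $P$ project onto the span of their eigenvectors and $\beta_*$, and put $\Delta_2=(I-P)\Delta$. The Hessian $H$ of $R$ at $\beta_*$ acts as multiplication by $m$ on $\beta_*^\perp$. Therefore

$$\Delta^TH\Delta-\eta\mathrm E(S^T\Delta_2)^2\ge(P\Delta)^TH(P\Delta)+\{m-\eta(j+\kappa)\}|\Delta_2|^2\gtrsim|\Delta|^2.$$

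Let $Z=-\eta\{\ell(V_\beta)-\ell(V_*)-S^TP\Delta\}$. We have $|Z|\le|X^T\Delta|+|X^TP\Delta|$, and $\ell'''$ is bounded. Taylor expansion gives, for small $|\Delta|$,

$$\mathrm Ee^Z=1-\frac\eta2\{\Delta^TH\Delta-\eta\mathrm E(S^T\Delta_2)^2\}+O(|\Delta|^3)\le e^{-2c|\Delta|^2}.$$

Set $\zeta_n=|\sum_iPS_i|^2/(4cn)$, whose mean is at most $\operatorname{rank}(P)/(4c)$. Then $\{L(\beta)/L_*\}^\eta\le\exp(\sum_iZ_i+cn|\Delta|^2+\zeta_n)$, and the claim follows. ∎

Far from $\beta_*$ we bound a majorant of $L^\eta$, namely

$$L^+(\beta)=\prod_i\big\{\sigma(Y_iX_i^T\beta+\delta\|\beta\|)^\eta+\delta\big\}.$$

**Lemma A.4.** *For each $r\in(0,1]$ there are $\delta,c>0$ and events $\Omega_n$ with $\mathrm P(\Omega_n)\to1$ such that*

$$\mathrm E\big[1_{\Omega_n}L^+(\beta)/L_*^\eta\big]\le e^{-cn}\quad\text{whenever }\|\Delta\|\ge r.$$

**Proof.** *Step 1: a population bound.* For $a\in\mathbb R^p$ and $b\ge0$, let

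$$\psi_{a,b}(x)=G_{\eta,b}\big(x+\delta\sqrt{|a|^2+b^2}\big)+\delta.$$

We claim that there is $c>0$ such that, for all small $\delta$,

$$\mathrm E\log\psi_{a,b}(V_a)\le-\eta R_*-4c\quad\text{if }|a-\beta_*|^2+b^2\ge r^2.\tag{15}$$

First suppose $|a|>A(1+b)$, with $A\ge1$ and $\delta\le c_B/4$. By (14), the argument of $G_{\eta,b}$ is below $-c_BA(1+b)/2$ with probability at least $c_B$. Also $G_{\eta,b}(-y(1+b))\le\sigma(-y)^\eta+\mathrm P(W>y)$. Fix $A$ large. Then the left side of (15) is at most $-2$ for all small $\delta$, which suffices.

Now suppose $|a|\le A(1+b)$, and first take $\delta=0$. By Jensen's inequality,

$$\Gamma_b=\eta_0^{-1}\log G_{\eta_0,b}-\eta^{-1}\log G_{\eta,b}\ge0.$$

Proposition 2.4(ii), applied to $V_{a/\rho}$, gives

$$\mathrm E\log G_{\eta,b}(V_a)\le-\eta R(a/\rho)-\eta\mathrm E\Gamma_b(V_a).$$

If $b$ is below a small $b_0$, then $|a/\rho-\beta_*|\ge r/2$, and (13) supplies the gap in (15). If $b\ge b_0$, then $\Gamma_b(x)$ is bounded away from zero for $|x|\le A(1+b)$. To see this, view it as a function of $(x/b,1/b)$ on a compact set. It is continuous and positive there, with value $(\eta_0^{-1}-\eta^{-1})\log\Phi(x/b)$ at $1/b=0$, where $\Phi$ is the normal distribution function. Since $\mathrm P(|V_a|\le|a|)>1/2$, we again obtain the gap.

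It remains to restore $\delta$. The function $G_{\eta,b}$ has Lipschitz constant at most $C/(1+b)$, so $\psi_{a,b}\le G_{\eta,b}+C\delta$. Also $G_{\eta,b}(x)\ge\sigma(x)/2$, and $G_{\eta,b}(x)\ge\Phi(x/b)/2$ for $b>0$. The change in (15) is therefore at most $\mathrm E\log\{1+C\delta e^{C(1+W^2)}\}$, which tends to zero with $\delta$. This proves (15). Fix such a $\delta\le\min(c,1)$.

*Step 2: a subspace of bounded dimension.* Write $X_{\mathcal V}$ for the projection of $X$ onto a subspace $\mathcal V$, and start with $\mathcal V=\operatorname{span}(\beta_*)$. Adjoin a unit vector $u\perp\mathcal V$ whenever

$$\mathrm E\big\{\mathrm E(Y\mid X_{\mathcal V},X^Tu)-\mathrm E(Y\mid X_{\mathcal V})\big\}^2>\delta^4.$$

Each addition raises $\mathrm E\{\mathrm E(Y\mid X_{\mathcal V})^2\}\le1$ by more than $\delta^4$. So the process stops with $\dim\mathcal V\le1+\delta^{-4}$.

Write $\beta=a+bu$ with $a\in\mathcal V$, $b\ge0$ and a unit vector $u\perp\mathcal V$. The ratio

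$$\Xi=\{\sigma(V_\beta+\delta|\beta|)^\eta+\delta\}/\psi_{a,b}(V_a)$$

is a function of $(Y,X_{\mathcal V},X^Tu)$ with values in $(0,2/\delta]$. Replace the conditional mean $\mathrm E(Y\mid X_{\mathcal V},X^Tu)$ by $\mathrm E(Y\mid X_{\mathcal V})$. This changes $\mathrm E\Xi$ by at most $\delta$. It also makes $YX^Tu$ standard normal and independent of $(Y,X_{\mathcal V})$, so the new mean is exactly one. Hence $\mathrm E\Xi\le1+\delta\le e^c$.

*Step 3: the event.* Each $\log\psi_{a,b}(V_a)$ with $a\in\mathcal V$ takes values in $[\log\delta,\log2]$, and its level sets are half-spaces in $YX_{\mathcal V}$. By the Vapnik–Chervonenkis theorem, all their sample means are within $c$ of their expectations, with probability tending to one. Let $\Omega_n$ be this event intersected with $\{L_*\ge e^{-n(R_*+c)}\}$. On $\Omega_n$, (15) gives $L^+(\beta)/L_*^\eta\le e^{-2cn}\prod_i\Xi_i$. Taking expectations completes the proof. ∎

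**Lemma A.5.** *Assume (3), and take $p,\Sigma,\alpha,\mu$ as in Theorem 2.2. For some $c>0$,*

$$\sum_Jp^{-(1+\mu)|J|}\sup_{\operatorname{supp}\beta\subset J}\{L(\beta)/L_*\}^\alpha e^{cnd(\beta)^2}=O_P(1).$$

**Proof.** Choose $\eta\le\alpha$ with $\eta<\eta_0$ and $\alpha/\eta<1+\mu$. Take $r$ from Lemma A.3, and let $c\le1$ serve in both preceding lemmas. Constants may now also depend on $\Lambda$ and $\mu$.

With probability tending to one, $L_*\ge e^{-n}$. Since $L\le1$, the sets with $|J|>3n/(\mu\log p)$ then contribute at most $e^{-n}\sum_Jp^{-|J|}\le e^{1-n}$.

The remaining sets have $|J|=o(n)$. If any of them is nonempty, then $\log p=O(n)$, and we may include $\max_j\sum_iX_{ij}^2\le Cn$ in $\Omega_n$. For $\beta$ supported on $J$, round its coordinates independently and without bias to neighboring points of $n^{-1/2}\mathbb Z$. The result $\tilde\beta$ satisfies

$$\|\tilde\beta-\beta\|^2\le\Lambda|J|/n,\qquad \tilde{\mathrm E}\sum_i\{X_i^T(\tilde\beta-\beta)\}^2\le C|J|,\tag{16}$$

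where $\tilde{\mathrm E}$ averages over the rounding. We bound

$$U_J=\sup_{\operatorname{supp}\beta\subset J}\{L(\beta)/L_*\}^\eta e^{cnd(\beta)^2/2}.$$

Suppose $\|\Delta\|\le2r$. Since $\ell''\le1/4$, (16) gives $\log L(\beta)\le\tilde{\mathrm E}\log L(\tilde\beta)+C|J|$. Also $\|\Delta\|^2\le\tilde{\mathrm E}\|\tilde\beta-\beta_*\|^2$. So this part of the supremum is at most

$$e^{C|J|}\sum_{\tilde\beta}\{L(\tilde\beta)/L_*\}^\eta e^{cn\|\tilde\beta-\beta_*\|^2/2},$$

summed over lattice points supported on $J$ and within $3r$ of $\beta_*$. By Lemma A.3, the sum multiplied by $e^{-\zeta_n}$ has mean at most $\sum e^{-cn|\tilde\beta-\beta_*|^2/(2\Lambda)}\le C^{|J|}$.

Suppose $\|\Delta\|>2r$. Fix $A\ge B+2$ with $\sigma(\delta A)+\delta\ge1$, and let $\beta'=\beta\min(1,A/\|\beta\|)$. Then $\|\beta'-\beta_*\|>2r$ and $L(\beta)^\eta\le L^+(\beta')$. Indeed, if $\beta'\ne\beta$, shrinking increases the factors with negative margin, and the other factors of $L^+(\beta')$ are at least one. By (16), some rounding of $\beta'$ changes $\log L^+$ by $O(\sqrt{n|J|})=o(n)$. There are $e^{o(n)}$ lattice points supported on $J$ with norm at most $A+1$. By Lemma A.4, this part of the supremum has mean at most $e^{-cn/2+o(n)}$ on $\Omega_n$.

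Thus $\mathrm E[1_{\Omega_n}e^{-\zeta_n}U_J]\le2C^{|J|}$, and so $\sum_J(Cp)^{-|J|}U_J=O_P(1)$ over the remaining sets. Raise this sum to the power $\alpha/\eta\ge1$, and note that $(Cp)^{\alpha/\eta}\le p^{1+\mu}$ for large $p$. ∎

### A.3. Proofs of Theorems 2.1 and 2.2

Let $\Pi'$ be the prior conditioned on the ball in (4). The variable $\int\log(L/L_*)\,d\Pi'$ has mean at least $-n\epsilon_n^2/8$ and variance at most $n\epsilon_n^2$. By the inequalities of Jensen and Chebyshev, with probability tending to one,

$$\int(L/L_*)^\alpha d\Pi\ge e^{-(K+1)n\epsilon_n^2}.\tag{17}$$

For Theorem 2.1, apply Lemmas A.3 and A.4 with $\eta=\alpha$. By Fubini's theorem,

$$\mathrm E\Big[1_{\Omega_n}e^{-\zeta_n}\int(L/L_*)^\alpha e^{cnd(\beta)^2}d\Pi\Big]\le1.$$

With (17), the posterior probability in (6) is at most $O_P(1)\exp\{(K+1-cM^2)n\epsilon_n^2\}$. This tends to zero for large $M$.

For Theorem 2.2, let $\beta^\circ$ be $\beta$ with its entries outside $J(\beta)$ set to zero. Then $|\beta-\beta^\circ|\le\epsilon_n/\sqrt p$. Since $p\ge n$, the design matrix has operator norm at most $3\sqrt{\Lambda p}$ with probability tending to one. As $\ell$ is 1-Lipschitz,

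$$|\log L(\beta)-\log L(\beta^\circ)|\le3\sqrt{\Lambda n}\,\epsilon_n=o(n\epsilon_n^2).$$

Split the parameter space according to $J(\beta)$, and use (5) and Lemma A.5. This gives

$$\int_{\|\Delta\|>M\epsilon_n}(L/L_*)^\alpha d\Pi\le O_P(1)\exp\big[\{1-c(M-1)^2\}n\epsilon_n^2\big].$$

Dividing by (17) completes the proof. ∎

### A.4. Proof of Theorem 2.3

Put $\mu=0$ in case (a), and let $\eta=\alpha/(1+\mu)>\eta_0$. Let $Z$ be the first covariate. Set $Y=\operatorname{sign}Z$ if $|Z|>t_0$, and $Y=-\operatorname{sign}Z$ otherwise. For small $t_0$ we have $\beta_*=(a,0,\dots,0)^T$, where $a>0$ solves

$$\mathrm E|Z|1\{|Z|\le t_0\}=\mathrm E|Z|\sigma(-a|Z|).$$

As $t_0\downarrow0$, we have $a\to\infty$ and $at_0\to u_0=\pi/\sqrt6$. With $j=\mathrm E\ell'(V_*)^2$ and $m=\mathrm E\ell''(V_*)$,

$$\frac jm=\frac{\mathrm E\sigma(-a|Z|)^2+\mathrm E\tanh(a|Z|/2)1\{|Z|\le t_0\}}{\mathrm E\sigma'(aZ)}\to\frac{\log2-\frac12+2\log\cosh(u_0/2)}{1/2}=\frac1{\eta_0}.$$

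Fix $t_0$ with $\eta j>m$. The conditions on the priors were checked in Section 3.

*A vector with large likelihood.* Let $u=(-\ell'(Y_iX_i^T\beta_*))_{i\le n}$. The columns $(Y_iX_{il})_{i\le n}$, $l\ge2$, are independent $\mathrm N_n(0,I)$ vectors, independent of $u$. Fix small $v,\kappa>0$, and put

$$t^2=2(1-\kappa)\log(p/n),\qquad N=\lceil\eta^2v|u|^2/t^2\rceil.$$

With probability tending to one, $N\asymp n/\log p$. The number of columns whose inner product with $u/|u|$ lies in $[t,t+1]$ is binomial, with mean at least of order $n(p/n)^\kappa/t\gg n$. So, with probability tending to one, we can let $J$ index the first $N$ such columns. Define $\beta^\circ$ by adding $\sqrt{v/N}$ to each coordinate of $\beta_*$ in $J$.

The selection does not affect the components of the columns orthogonal to $u$. Hence the margins change by

$$\eta vu+\sqrt v\,\xi+e,\qquad |e|=o_P(\sqrt n).$$

Here $\xi\sim \mathrm N_n(0,I)$ is independent of $u$; its component along $u$ is supplied by an auxiliary normal variable. The law of large numbers and Taylor expansion give

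$$n^{-1}\log\{L(\beta^\circ)/L_*\}=v(\eta j-m/2)+O(v^{3/2})+o_P(1).\tag{18}$$

*Its prior cost.* In case (a), condition on $\tau\in[\tau_n,2\tau_n]$ with $\tau_n=\sqrt n/(p\log p)$, an event of prior probability $e^{-o(n)}$. In both cases the coefficients are then independent and symmetric, and $q=\mathrm E_\Pi\min(n\beta_l^2,1)$ satisfies $pq=o(n)$.

Consider the cube $\max_l|\beta_l-\beta_l^\circ|\le n^{-1/2}$. Its first side has prior probability at least $p^{-O(1)}$. Each side in $J$ has probability at least $(n/p)^{1+\mu}p^{-o(1)}$, and every other side at least $1-q$. So the logarithm of its prior probability is at least

$$-(1+\mu)N\log(p/n)-o_P(n)=-\frac{\alpha\eta vjn}{2(1-\kappa)}-o_P(n).\tag{19}$$

Under the prior conditioned on the cube, $\sum_i\{X_i^T(\beta-\beta^\circ)\}^2$ has mean $o_P(n)$. By symmetry, the coordinates outside $J\cup\{1\}$ contribute $O_P(pq)$. The others contribute $O_P(N)$, since all submatrices with $O(n/\log p)$ columns have operator norm $O_P(\sqrt n)$, by Gaussian concentration and a union bound.

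Since $\ell$ is 1-Lipschitz, Jensen's inequality, (18) and (19) now give

$$\frac1n\log\int(L/L_*)^\alpha d\Pi\ge\alpha v\Big\{\eta j-\frac m2-\frac{\eta j}{2(1-\kappa)}-O(\sqrt v)\Big\}-o_P(1).$$

As $\eta j>m$, we can choose $v$ and $\kappa$ so that the right side is at least $c_1-o_P(1)$ with $c_1>0$.

*The mass near $\beta_*$.* Convexity gives $\ell(V_\beta)-\ell(V_*)\ge S^T\Delta$, where $S^T\Delta$ is centered and $|S^T\Delta|\le|X^T\Delta|$. Hence $\mathrm E\{L(\beta)/L_*\}^\alpha\le e^{Cn|\Delta|^2}$ for $|\Delta|\le1$, and

$$\int_{|\Delta|\le r}(L/L_*)^\alpha d\Pi=O_P(e^{Cnr^2}).$$

Choosing $r\le1$ with $Cr^2<c_1$ proves the theorem. ∎
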